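\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\f}{\boldsymbol f}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\hi}{\mathrm{hi}}

\title{The resolution of the first return time embedding\\ on connected unweighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thapar, Lambiotte, and Cantwell represent each node of a network by the first return time distribution (FRTD) of a random walk, and compare nodes in total variation distance. We determine how far apart this embedding can place the nodes of a large connected, simple, unweighted graph. First, in every such graph on $n$ nodes, all but $o(n)$ nodes lie within $O(1/\log\log n)$ of another node. Second, for infinitely many $n$ we construct a graph in which every two nodes are $\Omega(1/\log\log n)$ apart. Finally, the largest number of nodes at pairwise distance at least $\varepsilon$, over such graphs with at most $n$ nodes, is $n^{1-\exp(-\Theta(1/\varepsilon))}$ for all $\varepsilon$ between a large multiple of $1/\log\log n$ and a small constant. At any fixed precision, the number of roles the embedding can distinguish is therefore smaller than the number of nodes by a power of $n$.
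\end{abstract}

\section{Introduction}

A structural embedding assigns a vector to each node of a network, with the aim of making distances between vectors reflect differences of role. Thapar, Lambiotte, and Cantwell \cite{TLC} recently proposed the first return time distribution (FRTD) for this purpose. They characterized when two nodes have the same FRTD, and used the total variation distance between FRTDs to extract roles and align graphs. Because the exact computation is expensive, they also suggested estimating the distributions by sampling or by message passing \cite{HLC}.

Once distributions are estimated, or compared across noisy copies of a graph, the size of their differences matters. This raises an extremal question. If we may design the graph and use the entire untruncated distribution, how well can the embedding separate the nodes? The embedding space has infinite dimension, and on weighted graphs it can place all but one node at pairwise distance arbitrarily close to $1$ (Remark~\ref{rem:weighted}).

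Earlier work addresses different aspects of returns. Benjamini et al.\ \cite{BKLRT} ask what returns to one node reveal about the spectrum. Gurel-Gurevich and Nachmias \cite{GN} constrain the shape of a single return time distribution. Closest to our question, Fuhlbr\"uck et al.\ \cite{FKVZ} show that closed walks of length at most four distinguish all nodes of almost every graph. That result, like those of \cite{TLC}, concerns exact equality. We know of no earlier bounds on the best possible separation in total variation.

We answer the question, up to absolute constants, for large connected, simple, unweighted graphs.

First, we prove a limit that holds for all of them. For $C/\log\log n\le\varepsilon\le1$, the nodes fall into at most $n^{1-\exp(-C/\varepsilon)}$ classes of diameter less than $\varepsilon$ (Theorem~\ref{thm:upper}). In particular, almost every node is within $O(1/\log\log n)$ of another. The reason is that, on average, a power of $T$ many nodes share nearly the same distribution after time $T$. To tell them apart, earlier returns must carry order $\log T$ bits, and at precision $\varepsilon$ this costs probability mass of order $\varepsilon$. The cost recurs each time $\log T$ grows by a constant factor, which happens order $\log\log n$ times.

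Second, we show that the limit is attained. For infinitely many $n$ there is a graph in which \emph{all} pairs of nodes are at distance at least $c/\log\log n$ (Theorem~\ref{thm:all}). The graph is a hierarchy of clusters. The numbers of edges between small clusters spell out, in an error-correcting code, the addresses of the large clusters that contain them.

Finally, the same construction gives $n^{1-\exp(-c/\varepsilon)}$ nodes at pairwise distance at least $\varepsilon$ whenever $C/\log\log n\le\varepsilon\le c$ (Theorem~\ref{thm:lower}). Thus the exponential dependence on $1/\varepsilon$ is also correct.

Several ideas come from elsewhere. The upper bound uses an eigenvalue estimate of Lyons and Oveis Gharan \cite{LO}, together with their method of charging energy to balls in a spectral embedding. The construction imitates the exactly solvable hierarchical random walks \cite{BCW,DGW} by an unweighted graph. Its placement of long edges resembles that of Hanoi networks \cite{BGA}, and its layered code is in the spirit of tree codes \cite{S}.

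\section{Theory}

\subsection{Notation and background}

Unless stated otherwise, $G=(V,E)$ is a finite, connected, simple, undirected, unweighted graph with at least two nodes. Its adjacency matrix is $\mathbf A$, its degrees are $d_i$, and its degree matrix is $\mathbf D$. The matrix $\mathbf X=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ has eigenvalues $\lambda_\alpha\in[-1,1]$, listed with multiplicity, and orthonormal eigenvectors $\psi_\alpha$. The energy of a scalar or vector valued function on $V$ is
\[
\cE(\phi)=\sum_{\{x,y\}\in E}|\phi(x)-\phi(y)|^2 .
\]
Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants.

Let $f_i(t)$ be the probability that the simple random walk from $i$ first returns at step $t$. Following \cite{TLC}, we use the distance
\[
d(\f_i,\f_j)=\frac12\sum_t|f_i(t)-f_j(t)| .
\]

\begin{definition}[Number of roles]
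$N(n,\varepsilon)$ is the largest size of a set of nodes at pairwise distance at least $\varepsilon$, in any graph with at most $n$ nodes.
\end{definition}

We use two known facts. By Kac's lemma, the mean return time is $2|E|/d_i\le|V|^2$. By \cite[Theorem 1.1]{LO}, for $0<\gamma<1$ at most $20|V|\gamma^{1/3}$ eigenvalues of $\mathbf X$ lie in $[1-\gamma,1)$. If $G$ is bipartite its spectrum is symmetric. Otherwise its bipartite double cover is connected and has eigenvalues $\pm\lambda_\alpha$. In either case
\begin{equation}\label{eq:count}
\#\{\alpha:0<1-|\lambda_\alpha|\le\gamma\}\le60|V|\gamma^{1/3}.
\end{equation}

We also need a standard representation of first returns, closely related to the generating function formula of \cite{TLC}. Put $r_i(z)=\sum_\alpha\psi_\alpha(i)^2/(z-\lambda_\alpha)$.

\begin{lemma}\label{lem:mixture}
For each node $i$ there is a positive measure $\nu_i$ with finite support in $(-1,1)$ such that, for $t\ge2$ and nonreal $z$,
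\[
f_i(t)=\int\lambda^{t-2}\,d\nu_i,\qquad
\frac1{r_i(z)}=z-\int\frac{d\nu_i}{z-\lambda},\qquad
\int\frac{d\nu_i}{1-|\lambda|}\le2 .
\]
\end{lemma}

\begin{proof}
Delete row and column $i$ of $\mathbf X$ to obtain $\mathbf Y$, and let $\boldsymbol x$ be column $i$ without its diagonal entry. Then $f_i(t)=\boldsymbol x^T\mathbf Y^{t-2}\boldsymbol x$, and $\mathbf Y$ has spectral radius less than $1$ by the Perron--Frobenius theorem. Let $\nu_i$ be the spectral measure of $\mathbf Y$ at $\boldsymbol x$. The second identity is the Schur complement formula. Summing over even $t$ gives $\int(1-\lambda^2)^{-1}d\nu_i\le1$, which implies the last claim.
\end{proof}

\subsection{Late returns}

We first show that there are few possibilities for the tail of an FRTD within one graph. The starting point is that a map of small energy must group nodes together.

\begin{lemma}\label{lem:cluster}
Let $\Phi$ map $V$ to a Euclidean space, let $\eta,\delta>0$, and let $M$ be an integer with $1\le M<|V|$. The nodes of degree at least $\delta$ can be partitioned into at most $|V|/M+4M^2\cE(\Phi)/\eta^2$ sets whose images have diameter at most $4\eta/\sqrt\delta$.
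\end{lemma}

\begin{proof}
Put $r=\eta/\sqrt\delta$. Among these nodes choose a maximal set of centers whose images are pairwise at least $2r$ apart. It suffices to count the centers. Their balls $B_i=\{j\in V:|\Phi(j)-\Phi(i)|<r\}$ are disjoint, so at most $|V|/M$ of them have more than $M$ nodes.

Suppose $|B_i|\le M$. If $d_i\ge2M$, at least $d_i/2$ edges at $i$ leave $B_i$, and their energy is at least $\eta^2/2$. If $d_i<2M$, a shortest path from $i$ to the complement of $B_i$ has at most $M$ edges. Its energy is at least $r^2/M\ge\eta^2/(2M^2)$. In both cases the edges meeting $B_i$ have energy at least $\eta^2/(2M^2)$, and each edge meets at most two balls.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $T\ge2$ and $T^4+1<|V|\le n$. There is a partition of $V$ into $O(n(\log n)^3/T)$ classes such that any $i,j$ in one class satisfy
\[
\sum_{t>T^{86}}|f_i(t)-f_j(t)|\lesssim\frac{\log n}{T}.
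\]
\end{lemma}

\begin{proof}
Put $\eta=1/T$ and $\gamma=T^{-42}$. Write $r_i=r_i^{\rm s}+r_i^{\rm f}$, where the slow part $r_i^{\rm s}$ collects the terms with $1-|\lambda_\alpha|\le\gamma$. Define
\[
\Phi(i)=\left(\frac{|\psi_\alpha(i)|}{\sqrt{d_i(1-|\lambda_\alpha|)}}\right)_{\alpha:\ 0<1-|\lambda_\alpha|\le\gamma}.
\]
The sum over edges of $(\psi_\alpha(i)/\sqrt{d_i}\mp\psi_\alpha(j)/\sqrt{d_j})^2$ is $1\mp\lambda_\alpha$. Each coordinate of $\Phi$ thus has energy at most $1$, and \eqref{eq:count} gives $\cE(\Phi)\lesssim nT^{-14}$.

Sort the nodes so that each of the three numbers $d_i$, $1+|r_i^{\rm f}(1)|$, and $1+|r_i^{\rm f}(-1)|$ is fixed to within a factor $1+\eta$. Since $|r_i^{\rm f}(\pm1)|\le1/\gamma$, this gives $O(T^3\log^3n)$ sets. Split each by Lemma~\ref{lem:cluster}, with $M=\lceil T^4\rceil$, into $O(n/T^4)$ classes. The total is as claimed. Now fix $i,j$ in one class, so that $|\Phi(i)-\Phi(j)|\lesssim\eta/\sqrt{d_i}$.

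Let $z$ be a nonreal point on the boundary of the rhombus with vertices $\pm1$ and $\pm\mathrm i/2$, and let $s$ be its distance from $\{-1,1\}$. Then $1-|z|\gtrsim s$, and $|z-\lambda|\gtrsim1-|\lambda|$ for $\lambda\in[-1,1]$. The numbers $z-\lambda$ lie in a sector of angle at most $\pi-\arctan(1/2)$. Hence
\begin{equation}\label{eq:sector}
|r_i(z)|\gtrsim S_i:=\sum_\alpha\frac{\psi_\alpha(i)^2}{|z-\lambda_\alpha|}\ge\frac12 .
\end{equation}
If $|\lambda_\alpha|=1$, then $\psi_\alpha(i)^2/d_i$ does not depend on $i$. Applying Cauchy--Schwarz to the other slow terms gives
\[
\left|\frac{r_i^{\rm s}(z)}{d_i}-\frac{r_j^{\rm s}(z)}{d_j}\right|
\lesssim|\Phi(i)-\Phi(j)|\left(\sqrt{S_i/d_i}+\sqrt{S_j/d_j}\right),
\]
so $|r_i^{\rm s}(z)-r_j^{\rm s}(z)|\lesssim\eta(S_i+S_j)$.

Suppose $s=|z\mp1|\le\eta\gamma^2$. Then $|r_i^{\rm f}(z)-r_i^{\rm f}(\pm1)|\le2\eta$ and $|r_i^{\rm f}(\pm1)|\le2S_i$, and likewise for $j$. The numbers $r_i^{\rm f}(\pm1)$ and $r_j^{\rm f}(\pm1)$ have the same sign. By our sorting, the fast parts therefore also differ by $O(\eta(S_i+S_j))$. With \eqref{eq:sector}, we conclude that $|1/r_i-1/r_j|$ is $O(\eta)$ when $s\le\eta\gamma^2$, and $O(1)$ on the rest of the contour.

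Lemma~\ref{lem:mixture} and Cauchy's formula give
\[
f_i(t)-f_j(t)=\frac1{2\pi\mathrm i}\oint z^{t-2}\left(\frac1{r_j(z)}-\frac1{r_i(z)}\right)dz .
\]
For an absolute $c>0$, the sum of $|z|^{t-2}$ over $T^{86}<t\le n^3$ is $O(e^{-cT^{86}s}\min\{n^3,1/s\})$. When $s>\eta\gamma^2$ the exponential is at most $e^{-cT}\lesssim\eta$. These times thus contribute $O(\eta\log n)$. Times $t>n^3$ contribute at most $2/n$, by Kac's lemma and Markov's inequality.
\end{proof}

\subsection{Early returns}

The remaining part of the distribution has a short description, provided little mass lies at time scales that are powers of $T$. Put $u(\lambda)=-\log(1-|\lambda|)$ and $d\rho_i=d\nu_i/(1-|\lambda|)$, so that $\rho_i$ has mass at most $2$. Define
\[
\beta_i(T)=\int_{u(\lambda)<U}\left(\frac{u(\lambda)}U\right)^{1/3}d\rho_i,\qquad U=87\log T .
\]

\begin{lemma}\label{lem:head}
Let $T\ge64$ and $\beta>0$. The nodes with $\beta_i(T)\le\beta$ can be partitioned into at most $\sqrt T$ classes such that any $i,j$ in one class satisfy
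\[
\sum_{t\le T^{86}}|f_i(t)-f_j(t)|\lesssim\beta+(\log T)^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $\f_i=\int\boldsymbol v_\lambda\,d\rho_i$, where $v_\lambda(t)=(1-|\lambda|)\lambda^{t-2}$ for $t\ge2$ and $\|\boldsymbol v_\lambda\|_1=1$. Differentiating in $\lambda$ shows that $\|\boldsymbol v_\lambda-\boldsymbol v_{\lambda'}\|_1\le2|u(\lambda)-u(\lambda')|$ when $\lambda\lambda'\ge0$. The part of $\rho_i$ with $u\ge U$ contributes at most $2T^{86}e^{-U}=2/T$ to the times under consideration, so we may discard it.

Let $\ell=\lfloor\log_{64}T\rfloor$, so that $U/\ell\lesssim1$, and let $\omega_a=\sqrt{a/\ell}$. For $a=1,\dots,\ell$ and each sign of $\lambda$, form the bin $U\omega_{a-1}^3\le u(\lambda)<U\omega_a^3$, counting $\lambda=0$ as positive. Its width in $u$ is $O(\omega_a)$. Within it, $\omega_a\le\ell^{-1/2}+(u/U)^{1/3}$. Therefore
\[
\sum_{\rm bins}\omega_a\,\rho_i({\rm bin})\le\beta':=\beta+2\ell^{-1/2},
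\]
and moving the mass of each bin to one fixed point of that bin changes $\f_i$ by $O(\beta')$ in $\ell^1$.

Classify nodes by the $2\ell$ integers $\lfloor\ell\omega_a\rho_i({\rm bin})/\beta'\rfloor$. These are nonnegative and sum to at most $\ell$, so there are at most $\binom{3\ell}{\ell}\le8^\ell\le\sqrt T$ classes. Within a class, the bin masses differ in total by at most $2\sum_a\beta'/(\ell\omega_a)\le4\beta'$.
\end{proof}

\subsection{Counting roles}

Every node has some scale $T$ at which the two descriptions can be combined.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $n$ be sufficiently large and $C/\log\log n\le\varepsilon\le1$. The nodes of any connected, simple, unweighted graph with at most $n$ nodes can be partitioned into at most $n^{1-\exp(-C/\varepsilon)}$ classes of FRTD diameter less than $\varepsilon$. In particular,
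\[
N(n,\varepsilon)\le n^{1-\exp(-C/\varepsilon)}.
\]
\end{theorem}

\begin{proof}
Let $C'\ge1$ be a large constant, $C=100C'$, and $J=\lceil C'/\varepsilon\rceil$. Then
\begin{equation}\label{eq:J}
8^{J+3}\le e^{C/(2\varepsilon)}\le\sqrt{\log n}.
\end{equation}
We may assume $|V|>\sqrt n$, since otherwise singletons suffice. Take $T_k=n^{8^{-k}}$ for $k=2,\dots,J+1$. The weight $(u/U)^{1/3}$ doubles from each $k$ to the next, and is counted only while it is below $1$. Hence $\sum_k\beta_i(T_k)\le4$, and we can assign to each node a value of $k$ with $\beta_i(T_k)\le4/J$.

On the nodes assigned to $k$, intersect the partitions of Lemmas~\ref{lem:tail} and~\ref{lem:head} for $T=T_k$. By \eqref{eq:J}, $\log T_k\ge\sqrt{\log n}$ and $J\le\log\log n$. Each class therefore has diameter $O(1/J)$, which is less than $\varepsilon$ if $C'$ is large. For large $n$, the number of classes is
\[
O\bigl(Jn(\log n)^3\,T_{J+1}^{-1/2}\bigr)\le n^{1-8^{-J-3}}\le n^{1-\exp(-C/\varepsilon)}.\qedhere
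\]
\end{proof}

\begin{corollary}\label{cor:twins}
Let $G$ have $n$ nodes, with $n$ large, and put $\varepsilon=2C/\log\log n$.
\begin{enumerate}
\item[(a)] All but at most $ne^{-\sqrt{\log n}}$ nodes are within $\varepsilon$ of another node.
\item[(b)] The FRTDs can each be altered by less than $\varepsilon$ so that the following holds. After a uniformly random relabeling, any procedure that sees only $G$ and the relabeled list of altered FRTDs identifies at most $ne^{-\sqrt{\log n}}$ nodes correctly in expectation.
\end{enumerate}
\end{corollary}

\begin{proof}
The theorem gives at most $ne^{-\sqrt{\log n}}$ classes, and only singletons can be exceptions in (a). For (b), give every node the FRTD of a representative of its class. Conditional on the list, each label is uniform in its class, so each class contributes at most one correct answer in expectation.
\end{proof}

\begin{remark}\label{rem:weighted}
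No such bound holds with arbitrary weights. In a star whose $i$th edge has weight $R^i$, the return time of leaf $i$ is twice a geometric variable with success probability $R^i/\sum_jR^j$. As $R\to\infty$, the distances between leaves all tend to $1$.
\end{remark}

\section{Graphs with well separated nodes}

We now build graphs that attain these bounds. Fix $b=2^{20}$ and $Q=4b^4$. Let $K$ be a sufficiently large even absolute constant, and take positive integers $L,h_0,J,w$, with $h_0$ even, such that
\begin{equation}\label{eq:par}
h_0\ge K,\qquad L\ge4h_0,\qquad J\ge\log_2(L/h_0),\qquad w\ge K\bigl(J+(\log L)^2/J\bigr).
\end{equation}
Note that $w\ge2K\log L$. In Sections~\ref{sec:build} and~\ref{sec:green} and in the appendix, implied constants do not depend on $K$, and $o(1)$ tends to zero as $K\to\infty$, uniformly in all other choices.

\subsection{Construction}\label{sec:build}

\paragraph{Cells.}
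A cell has three columns, each with nodes numbered $1,\dots,2w$. Nodes $x$ and $y$ in different columns are adjacent when $x+y>2w$. Each column also has an integer \emph{tag} $\tau\in[w/2+1,w]$, which is arbitrary for now. Within the column, for each pair of distinct $x,y\le w$, we add
\[
\{x,w+y\},\ \{y,w+x\}\quad\text{if }(x+y)\bmod w<\tau,\qquad\quad
\{x,y\},\ \{w+x,w+y\}\quad\text{otherwise}.
\]
Node $x$ then has degree $w-1+2x$ in its cell, whatever the tags.

\paragraph{Clusters.}
Place $b^L$ cells at the leaves of a complete $b$-ary tree. A \emph{$k$-cluster} is the union of the $b^k$ cells below a vertex of height $k$. Each cell has an address of $L$ digits in $\{0,\dots,b-1\}$. Digit $k$ says which child of its $k$-cluster contains it. Set $c_0=w$ and
\[
c_k=w\min\{k^2,\ J\max(k,h_0)\}\qquad(k\ge1).
\]
These numbers are nondecreasing and, by \eqref{eq:par}, satisfy
\begin{equation}\label{eq:c}
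\frac{c_k}{c_l}\le\frac{k^2}{l^2}\quad(1\le l\le k),\qquad\quad\sum_{k=0}^L\frac1{c_k}\lesssim\frac1w .
\end{equation}

\paragraph{Symbols.}
For each $h\in\{h_0,2h_0,4h_0,\dots\}$ with $2h<L$, call $I_h=\{h+1,\dots,2h\}$ a \emph{block}. There are at least $b^{2h}$ words in $\{0,\dots,Q-1\}^{I_h}$ that differ pairwise in at least $h/2$ places. Indeed, in the greedy Gilbert--Varshamov construction each word excludes at most $2^hQ^{h/2}$ words. Use these words to encode the address digits in positions $2h+1,\dots,\min(4h,L)$. For $k\in I_h$, all cells of a $k$-cluster $\Omega$ share those digits, and we let $y_\Omega$ be letter $k$ of their codeword. For other clusters put $y_\Omega=0$.

\paragraph{Links.}
For $1\le k\le L$, let $m_k$ be the largest power of $b$ with $m_k\le b^k$ and $4Qm_k^2\le c_k$. Put $a_k=k-\log_bm_k$. Since $w$ is large, $0\le a_k<k$. A $k$-cluster $\Omega$ consists of $m_k$ clusters of height $a_k$, which we call its \emph{groups}. Join every two of its groups by $r_\Omega=\lceil c_k(1+y_\Omega/Q)/m_k^2\rceil$ edges, called \emph{links of level $k$}. Writing $c_\Omega=r_\Omega m_k^2$, we have for $k$-clusters
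\begin{equation}\label{eq:symbols}
c_k\le c_\Omega\le2c_k,\qquad|c_\Omega-c_{\Omega'}|\ge\frac{c_k}{2Q}\quad\text{if }y_\Omega\ne y_{\Omega'} .
\end{equation}

\paragraph{Ports.}
The endpoints of links are called \emph{ports}. A group needs at most $2c_k/m_k$ ports of level $k$. Put $p_k=\max\{0,k-\lceil\log_b(2c_k)\rceil\}$, so that $p_k\le a_k$. If $p_k=0$, use at most $\lceil2c_kb^{-k}\rceil$ ports in each cell. If $p_k>0$, use at most one port in each $p_k$-cluster, located in the cell whose first $p_k$ digits are $(0,\dots,0,1)$. Both rules supply enough ports.

By \eqref{eq:c}, $p_k=p_l>0$ with $l<k$ implies $k-l\le1+2\log_b(1+k-l)$, and hence $k=l+1$. A cell thus has at most two ports from levels with $p_k>0$. Levels with $p_k=0$ have $b^k\le2bc_k$, so there are $O(\log w)$ of them. A cell therefore has at most $\sum_k2wk^2b^{-k}+O(\log w)\le w$ ports in all. We put them at distinct nodes of its first column. The placement has two further properties:
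\begin{enumerate}
\item[(P1)] Each $p_k$-cluster contains $O(c_kb^{p_k-k})$ ports of level $k$.
\item[(P2)] For $l\ge1$, each $l$-cluster contains at most four ports whose level $k$ has $p_k\ge l$. Indeed, their cells have first $l$ digits $(0,\dots,0,0)$ or $(0,\dots,0,1)$.
\end{enumerate}

The resulting graph is simple and connected, with $6wb^L$ nodes. A node numbered $x$ has degree $w-1+2x$ or $w+2x$. Let $W_0\asymp w^2$ be the sum of the degrees in a cell before links are added, and put $W_k=b^kW_0$. Every $k$-cluster has volume, meaning total degree, $(1+O(1/w))W_k$.

\subsection{Green functions}\label{sec:green}

We use the inner product $\langle\phi,\chi\rangle=\sum_xd_x\phi(x)\chi(x)$, with norm $\|\cdot\|_2$. The operator $\cL=\mathbf I-\mathbf D^{-1}\mathbf A$ is self-adjoint and has quadratic form $\cE$. With $\delta_i=\mathbf 1_{\{i\}}/d_i$, the Green function of node $i$ is
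\[
g_i(s)=\langle\delta_i,(\cL+s)^{-1}\delta_i\rangle,\qquad s>0 .
\]
It provides a lower bound on the FRTD distance.

\begin{lemma}\label{lem:variation}
In any graph, the total variation of the function $d_ig_i-d_jg_j$ on $[s,\infty)$ is at most $4\,d_ig_i(s)\,d_jg_j(s)\,d(\f_i,\f_j)$.
\end{lemma}

\begin{proof}
Put $\Gamma_i=d_ig_i$. The renewal equation gives $1/\Gamma_i(s)=1+s-\sum_tf_i(t)(1+s)^{1-t}$. Each function $(1+s)^{1-t}$ is monotone with values in $[0,1]$. Hence $1/\Gamma_j-1/\Gamma_i$ has supremum norm and total variation at most $2d(\f_i,\f_j)$. Multiplying by the positive decreasing function $\Gamma_i\Gamma_j$ gives the claim.
\end{proof}

We compute $g_i$ by comparison with a solvable model. Let $P_k$ be the degree-weighted average over $k$-clusters. The operators $\Pi_0=\mathbf I-P_0$ and $\Pi_k=P_{k-1}-P_k$ are mutually orthogonal projections. Let $\cE_0$ be the energy of the edges inside cells, and define
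\[
\widetilde\cE(\phi)=\cE_0(\phi)+\sum_{k=1}^L\ \sum_{k\text{-clusters }\Omega}\frac{c_\Omega}{W_k}\,\bigl\|\mathbf 1_\Omega(P_{a_k}-P_k)\phi\bigr\|_2^2 .
\]
Let $\widetilde\cL$ be the operator of this form, and $\tilde g_i$ its Green function.

The range of $\Pi_0$ is invariant under $\widetilde\cL$, and
\begin{equation}\label{eq:poincare}
\|\Pi_0\phi\|_2^2\lesssim\cE_0(\phi).
\end{equation}
To see the inequality, consider one cell and call nodes numbered above $w$ upper nodes. They span a copy of $K_{w,w,w}$, whose Laplacian gap is $2w$. If $\bar\phi$ is their mean, the sum of $(\phi-\bar\phi)^2$ over them is at most $1/(2w)$ times the energy of the cell. Every other node has at least $w/2$ upper neighbors in its column. Averaging over these neighbors extends the bound to the whole cell, up to a constant factor. As degrees are $O(w)$, this proves \eqref{eq:poincare}.

Let $\Omega_k$ be the $k$-cluster containing $i$. For $k\ge1$, the operator $\widetilde\cL$ acts on the range of $\mathbf 1_{\Omega_k}\Pi_k$ as the scalar $\kappa_k/W_k$, where
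\begin{equation}\label{eq:kappa}
\kappa_k=\sum_{l\ge k:\ a_l<k}c_{\Omega_l}b^{k-l}\in[c_k,3c_k].
\end{equation}
Since $\|\Pi_k\delta_i\|_2^2=1/\vol(\Omega_{k-1})-1/\vol(\Omega_k)$, we obtain
\begin{equation}\label{eq:model}
\tilde g_i(s)=\tilde g_i^{\,0}(s)+\sum_{k=1}^L\frac{(b-1)(1+O(1/w))}{\kappa_k+sW_k}+\frac1{s\vol(G)} .
\end{equation}
The factors $1+O(1/w)$ do not depend on $s$. By \eqref{eq:poincare}, the cell term $\tilde g_i^{\,0}$ and its derivative are $O(1/w)$.

To isolate level $k$, put $s_k=c_k/(\sqrt b\,W_k)$, which decreases with $k$, and write $\Delta_kg=g(s_k)-g(s_{k-1})$. For a block $I_h$, put
\[
\theta=\min(h,J),\qquad\mu=\frac h{c_h}=\frac1{w\theta}.
\]

\begin{lemma}\label{lem:model}
For every block and every node, $\sum_{k\in I_h}\Delta_k\tilde g_i\lesssim\mu$. If $i$ and $j$ have different codewords on $I_h$, then $\sum_{k\in I_h}|\Delta_k\tilde g_i-\Delta_k\tilde g_j|\gtrsim\mu$.
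\end{lemma}

\begin{proof}
Consider the variation of each term of \eqref{eq:model} on $[s_{2h},s_h]$. For $k\le h$ it is $O(s_hW_k/c_k^2)=O((16/b)^{h-k}/c_h)$. For $k>2h$ it is $O(1/(s_{2h}W_k))=O(b^{2h-k}/c_h)$. The last term varies by $O(1/c_h)$, and the cell term by $O(s_h/w)=O(1/c_h)$. Each of the $h$ terms with $k\in I_h$ is $O(1/c_h)$, which proves the first claim.

Use primes for the quantities belonging to $j$. Up to an error of total variation $O(\mu/h+\mu/w)=o(1)\mu$ on this interval, $\tilde g_i-\tilde g_j$ equals $(b-1)\sum_{k\in I_h}e_k$, where
\[
e_k(s)=\frac{\kappa'_k-\kappa_k}{(\kappa_k+sW_k)(\kappa'_k+sW_k)} .
\]
The function $e_k$ is monotone and tends to zero. We have $s_kW_k=c_k/\sqrt b$ and $s_{k-1}W_k\ge c_k\sqrt b/4$. By \eqref{eq:kappa}, at least nine tenths of its variation $|e_k(0)|$ occurs in $[s_k,s_{k-1}]$. Hence
\[
\sum_{l\in I_h}\Bigl|\sum_{k\in I_h}\Delta_le_k\Bigr|\ge\frac45\sum_{k\in I_h}|e_k(0)|\gtrsim\frac1{c_h^2}\sum_{k\in I_h}|\kappa_k-\kappa'_k| .
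\]
Finally, \eqref{eq:kappa}, \eqref{eq:symbols}, and the distance of the code give
\[
\sum_{k\in I_h}|\kappa_k-\kappa'_k|\ge\Bigl(1-\frac1{b-1}\Bigr)\sum_{k\in I_h}|c_{\Omega_k}-c_{\Omega'_k}|-O(c_h)\ge\frac{hc_h}{8Q}-O(c_h).
\]
Since $h\ge K$ is large, the second claim follows.
\end{proof}

The next lemma transfers this calculation to the graph. It holds at every node, including the ports. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:compare}
We have $\frac12\widetilde\cE\le\cE\le2\widetilde\cE$. Moreover, for every block and every node,
\[
\sum_{k\in I_h}|\Delta_kg_i-\Delta_k\tilde g_i|=o(1)\,\mu .
\]
\end{lemma}

The first assertion, with \eqref{eq:c} and \eqref{eq:model}, implies
\begin{equation}\label{eq:bounded}
g_i(s)\le2\tilde g_i(s)\lesssim1/w\qquad(s\ge s_L).
\end{equation}

\subsection{Separation}

We now fix $K$ so large that the error in Lemma~\ref{lem:compare} is at most a quarter of the lower bound in Lemma~\ref{lem:model}.

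\begin{lemma}\label{lem:separate}
There is an absolute $c'>0$ such that $d(\f_i,\f_j)\ge c'/J$ whenever $d_i=d_j$ and $i,j$ lie in different $2h_0$-clusters.
\end{lemma}

\begin{proof}
The addresses differ in a position above $2h_0$, so the codewords differ on some block $I_h$. By Lemmas~\ref{lem:model} and~\ref{lem:compare}, the variation of $d_ig_i-d_jg_j$ on $[s_{2h},s_h]$ is $\gtrsim w\mu\ge1/J$. Apply Lemma~\ref{lem:variation} and \eqref{eq:bounded}.
\end{proof}

Degrees and tags take care of the remaining pairs.

\begin{theorem}\label{thm:all}
There is an absolute $c>0$ such that, for infinitely many $n$, some connected, simple, unweighted graph on $n$ nodes has
\[
d(\f_i,\f_j)\ge\frac c{\log\log n}\qquad\text{for all }i\ne j .
\]
\end{theorem}

\begin{proof}
Take $L$ large, $h_0=K$, $J=\lceil\log_2L\rceil$, and $w=2KJ$. Then \eqref{eq:par} holds, and $J\asymp w\asymp\log\log n$ for $n=6wb^L$. Each $2h_0$-cluster has a constant number of columns. Give them tags whose pairwise differences are $\gtrsim w$. After Lemma~\ref{lem:separate}, two cases remain.

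Suppose $d_i\ne d_j$. Write $g_i(s)=1/(s\vol(G))+g_i^\circ(s)$. By the comparison of forms, together with \eqref{eq:poincare}--\eqref{eq:model}, we have $g_i^\circ(0)\lesssim1/w$, and the least positive eigenvalue $\lambda_*$ of $\cL$ satisfies $\lambda_*\gtrsim c_L/W_L$. At $s=w/\vol(G)$ it follows that $d_ig_i(s)\lesssim1$ and
\[
0\le g_i^\circ(s)-g_i^\circ(2s)\le\frac s{\lambda_*}\,g_i^\circ(0)\lesssim\frac1{c_L}\le\frac1{wL}.
\]
Thus $d_ig_i(s)-d_ig_i(2s)=d_i/(2w)+O(1/L)$, and likewise for $j$. Since $w\asymp\log L$, Lemma~\ref{lem:variation} gives $d(\f_i,\f_j)\gtrsim1/w$.

Suppose $d_i=d_j$ and the nodes lie in the same $2h_0$-cluster. They have the same number, so they lie in different columns, with tags $\tau\ne\tau'$. In the formula $d_if_i(2)=\sum_{x\sim i}1/d_x$, deleting all links changes the right side by $O(1/w)$. After this deletion, neighbors in other columns contribute equally for $i$ and $j$. Within their own columns, the two lists of neighbors differ only by replacing $y$ with $w+y$, always in the same direction, for at least $|\tau-\tau'|-1\gtrsim w$ values of $y$. Each replacement changes the sum by
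\[
\frac1{w-1+2y}-\frac1{3w-1+2y}\ge\frac2{15w}.
\]
Hence $|f_i(2)-f_j(2)|\gtrsim1/w$ for large $L$.
\end{proof}

Using fewer blocks separates fewer nodes by a larger distance.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and $C/\log\log n\le\varepsilon\le c$,
\[
n^{1-\exp(-c/\varepsilon)}\le N(n,\varepsilon)\le n^{1-\exp(-C/\varepsilon)}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, which remains true when $C$ is increased. Take $c=c'/8$, $C\ge2c'$, and $J=\lfloor c'/\varepsilon\rfloor$, so that $8\le J\le\frac12\log\log n$. Let $w=\lceil(\log\log n)^3\rceil$, let $L$ be the largest integer with $6wb^L\le n$, and let $h_0=2\lceil2^{-J-1}L\rceil$. Since $2^{-J}\ge(\log n)^{-1/2}$, condition \eqref{eq:par} holds for large $n$.

From each $2h_0$-cluster choose a node numbered $1$ in a second column. These nodes have equal degrees, so by Lemma~\ref{lem:separate} they are pairwise at least $\varepsilon$ apart. For large $n$ their number is
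\[
b^{L-2h_0}\ge\frac{n^{1-2^{1-J}}}{6wb^5}\ge n^{1-2^{2-J}}\ge n^{1-\exp(-c/\varepsilon)},
\]
where the last step uses $2^{2-J}\le e^{-J/2}$ and $J\ge c'/(2\varepsilon)$.
\end{proof}

\section{Discussion}

On connected unweighted graphs, the best separation the FRTD can achieve between all nodes has order $1/\log\log n$, in the sense of Corollary~\ref{cor:twins} and Theorem~\ref{thm:all}. The limit concerns the full distribution. Truncating it and pooling the remaining mass, as in \cite{TLC}, can only decrease total variation distances, so no choice of truncation depth avoids the bound.

For role extraction, Theorem~\ref{thm:upper} guarantees that a polynomially small fraction of the nodes represents all of them to any fixed accuracy. For alignment, it rules out a constant tolerance to worst-case errors in the embedding. This does not restrict methods such as FUGAL-FRT \cite{TLC}, which also use both adjacency matrices, and it makes no claim about random edge deletion. Our constants are far from optimized, and the results give no numerical prediction at the sizes of current benchmarks.

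Some questions are left open. The degrees in Theorem~\ref{thm:all} grow like $\log\log n$, and we do not know whether bounded degrees allow the same separation. We also do not know the best separation for trees or planar graphs, or the correct constant in the exponent of Theorem~\ref{thm:lower}.

\appendix
\section{Comparison with the hierarchical model}\label{app}

Write $\|\phi\|^2=\widetilde\cE(\phi)$ and $\phi_l=\Pi_l\phi$. Then $\|\phi\|^2=\sum_l\|\phi_l\|^2$, and $\|\phi_l\|^2\asymp(c_l/W_l)\|\phi_l\|_2^2$ for $l\ge1$. Orient the links. On a link $(x,y)$ of level $k$ define
\[
\nabla\phi=\phi(x)-\phi(y),\qquad\nabla'\phi=P_{a_k}\phi(x)-P_{a_k}\phi(y),\qquad R\phi=\nabla\phi-\nabla'\phi .
\]
We use $|\cdot|$ and a dot for the Euclidean norm and inner product on links.

\begin{lemma}\label{lem:hardy}
Let $k_0\ge1$, and suppose $\phi_l=0$ for all $l$ outside a set $Y\subseteq\{0,\dots,L\}$. The sum of $(R\phi)^2$ over links of level at least $k_0$ is
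\[
O\Bigl(\sum_{l\in Y}\frac1{c_l}+c_{k_0}^{-1/3}\Bigr)\|\phi\|^2 .
\]
\end{lemma}

\begin{proof}
At a port $x$ of level $k\ge k_0$, write
\[
\phi(x)-P_{a_k}\phi(x)=\phi_0(x)+\sum_{1\le l\le p_k}\phi_l(x)+\sum_{p_k<l\le a_k}\phi_l(x).
\]
It suffices to sum the square of each of the three terms over these ports. Ports are distinct nodes, so by \eqref{eq:poincare} the first term contributes $O(\|\phi_0\|^2/c_0)$.

The square of the second is at most $(\sum_{l\in Y}1/c_l)\sum_{1\le l\le p_k}c_l\phi_l(x)^2$. The function $\phi_l$ is constant on $(l-1)$-clusters, so $c_l\phi_l(x)^2\lesssim\|\mathbf 1_\Omega\phi_l\|^2$ for the $l$-cluster $\Omega$ containing $x$. By (P2), each $\Omega$ is charged at most four times. This gives the required bound.

The third term is constant on $p_k$-clusters. By (P1), its contribution at level $k$ is at most a constant times
\[
\frac{c_k}{W_k}\sum_{1\le l\le a_k}\|\phi_l\|_2^2\lesssim\sum_{1\le l\le a_k}(1+k-l)^2\,b^{l-k}\,\|\phi_l\|^2 .
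\]
If $1\le l\le a_k$, then $m_k<b^k$, and the maximality of $m_k$ gives $b^{k-l}\ge m_k\gtrsim\sqrt{c_{k_0}}$. For fixed $l$, the coefficients therefore sum over $k$ to $O(c_{k_0}^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\emph{Step 1: the forms.} Let $\phi_A$ be the averages on the groups $A$ of a $k$-cluster $\Omega$. Its links of level $k$ contribute $r_\Omega m_k\min_t\sum_A(\phi_A-t)^2$ to $|\nabla'\phi|^2$. Its term in $\widetilde\cE$ is $(c_\Omega/W_k)\min_t\sum_A\vol(A)(\phi_A-t)^2$. These agree to a factor $1+O(1/w)$. Since $\cE(\phi)=\cE_0(\phi)+|\nabla\phi|^2$, the symmetric bilinear form $B=\cE-\widetilde\cE$ satisfies
\begin{equation}\label{eq:B}
B(\phi,\chi)=R\phi\cdot\nabla'\chi+\nabla\phi\cdot R\chi+O(\|\phi\|\|\chi\|/w).
\end{equation}
We have $|\nabla'\phi|\lesssim\|\phi\|$, and Lemma~\ref{lem:hardy} gives $|R\phi|\lesssim w^{-1/6}\|\phi\|$. Thus $|\nabla\phi|\lesssim\|\phi\|$ and $|B(\phi,\chi)|\le o(1)\|\phi\|\|\chi\|$. This proves the first assertion, and with it \eqref{eq:bounded}.

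Fix a block $I=I_h$. Let $\phi^\lo$, $\phi^\md$, and $\phi^\hi$ be the sums of $\phi_l$ over $l\le h/2$, over $h/2<l\le3h$, and over $l>3h$. Both forms ignore constants. Put
\[
\eta_1^2=w^{-1}+c_h^{-1/3},\qquad\eta_2^2=\mu+c_h^{-1/3}+w^{-2},\qquad\zeta=2^{-h}.
\]
We claim that
\begin{align}
|B(\phi,\chi)|&\lesssim\eta_1\|\phi\|\|\chi\|&&\text{if }\chi^\lo=0,\label{eq:B1}\\
|B(\phi,\chi)|&\lesssim\eta_2\|\phi\|\|\chi\|&&\text{if }\phi^\lo=0\text{ and }\chi=\chi^\md.\label{eq:B2}
\end{align}
In both cases $\nabla'\chi$ and $R\chi$ vanish on links of level at most $h/2$, so we may use Lemma~\ref{lem:hardy} with $k_0=h/2$ in \eqref{eq:B}. This gives \eqref{eq:B1}. In the second case, $R\phi^\hi$ vanishes on links with $a_k\le3h$, and $\nabla'\chi$ vanishes on the others. Hence $R\phi\cdot\nabla'\chi=R\phi^\md\cdot\nabla'\chi$. The sum of $1/c_l$ over the middle levels is $O(\mu)$, and \eqref{eq:B2} follows.

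The parameters were chosen so that
\begin{equation}\label{eq:small}
(\eta_1+\zeta)\sqrt\theta=o(1),\qquad(\eta_1^2+\eta_2+\zeta)\log h=o(1).
\end{equation}
Indeed, $c_h=wh\theta$ and $\theta\le\min(h,w/K)$ give $\eta_1^2\theta\le2K^{-1/3}$. Also $(\log h)/w\le1/K$ and $c_h^{-1/3}\log^2h\lesssim w^{-1/3}$. The quantity $\mu\log^2h$ is at most $1/K$ if $\theta=J$, and is $O(1/w)$ if $\theta=h$. The terms with $\zeta$ are small because $h\ge K$.

\emph{Step 2: the increments.} Fix a node $i$. Put $u_k=(\cL+s_k)^{-1}\delta_i$ and $v_k=u_k-u_{k-1}$. For $S\subseteq I$, put $\mu_S=\sum_{k\in S}\Delta_kg_i$, and let $U=\sum_{k\in S}\pm v_k$ with arbitrary signs. Tildes denote the same objects for $\widetilde\cL$.

We have $U=p(\cL)\delta_i$ for a function $p$ satisfying
\[
|p(x)|\le q(x):=\sum_{k\in S}\Bigl(\frac1{x+s_k}-\frac1{x+s_{k-1}}\Bigr)\le\min\Bigl\{\frac1x,\ \frac{s_h}{x^2},\ \frac1{s_{2h}}\Bigr\},
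\]
and $\mu_S=\langle\delta_i,q(\cL)\delta_i\rangle$. The spectral theorem gives
\[
\|U\|^2\lesssim\cE(U)\le\mu_S,\qquad\|\cL U\|_2^2\le s_h\mu_S,\qquad\|\widetilde U\|^2\le\tilde\mu_S .
\]
By \eqref{eq:poincare} and \eqref{eq:kappa}, the eigenvalues of $\widetilde\cL$ are $\gtrsim s_h/\zeta^2$ on the levels $l\le h/2$, and $\lesssim\zeta^2s_{2h}$ on the levels $l>3h$. On both ranges $xq(x)\lesssim\zeta^2$, so
\[
\|\widetilde U^\lo\|+\|\widetilde U^\hi\|\lesssim\zeta\sqrt{\tilde\mu_S}.
\]
The levels are orthogonal for $\widetilde\cE$. Using \eqref{eq:B1} and $\|U^\lo\|_2\lesssim\zeta s_h^{-1/2}\|U^\lo\|$, we find
\[
\|U^\lo\|^2\lesssim\cE(U^\lo)=\langle\cL U,U^\lo\rangle-B(U^\lo,U-U^\lo)\lesssim(\zeta+\eta_1)\sqrt{\mu_S}\,\|U^\lo\| .
\]
Thus $\|U^\lo\|\lesssim(\eta_1+\zeta)\sqrt{\mu_S}$. Together with \eqref{eq:B1}, these estimates give, for every $\phi$,
\begin{equation}\label{eq:one}
|B(U,\phi)|\lesssim(\eta_1+\zeta)\sqrt{\mu_S}\,\|\phi\|,\qquad|B(\phi,\widetilde U)|\lesssim(\eta_1+\zeta)\sqrt{\tilde\mu_S}\,\|\phi\| .
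\end{equation}
Now let $\widetilde U$ use its own set $S'\subseteq I$ and its own signs. Write
\[
B(U,\widetilde U)=B(U-U^\lo,\widetilde U^\md)+B(U^\lo,\widetilde U^\md)+B(U,\widetilde U^\lo+\widetilde U^\hi).
\]
Applying \eqref{eq:B2} to the first term and \eqref{eq:B1} to the second yields
\begin{equation}\label{eq:two}
|B(U,\widetilde U)|\lesssim(\eta_1^2+\eta_2+\zeta)\sqrt{\mu_S\,\tilde\mu_{S'}} .
\end{equation}

\emph{Step 3: summation.} Let $Z=\sum_{k\in I}|\Delta_kg_i-\Delta_k\tilde g_i|$. The resolvent identity says that $\tilde g_i(s_k)-g_i(s_k)=B(u_k,\tilde u_k)$. For suitable signs $\sigma_k$, therefore,
\begin{align*}
Z&=\sum_{k\in I}\sigma_k\bigl(B(v_k,\tilde u_k)+B(u_{k-1},\tilde v_k)\bigr)\\
&=B\Bigl(\sum_{k\in I}\sigma_kv_k,\tilde u_h\Bigr)+B\Bigl(u_h,\sum_{k\in I}\sigma_k\tilde v_k\Bigr)+\sum_{k,l\in I}\sigma_{\max(k,l)}B(v_k,\tilde v_l).
\end{align*}
By \eqref{eq:bounded}, both $\|u_h\|^2$ and $\|\tilde u_h\|^2$ are $O(1/w)=O(\theta\mu)$. By \eqref{eq:one} and \eqref{eq:small}, the first two terms are $o(1)\sqrt\mu\,(\sqrt{\mu_I}+\sqrt{\tilde\mu_I})$.

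For the double sum we use the bisection argument of Rademacher and Menshov. Split $I$ repeatedly into nearly equal intervals, reaching singletons after $O(\log h)$ rounds. Each pair $k\ne l$ is first separated into two sibling intervals $S,S'$. On $S\times S'$ the sign $\sigma_{\max(k,l)}$ depends on only one of the indices, so \eqref{eq:two} bounds the sum over this rectangle. The intervals in one round are disjoint. By Cauchy--Schwarz, the sum of $\sqrt{\mu_S\tilde\mu_{S'}}$ over that round is at most $\sqrt{\mu_I\tilde\mu_I}$. The diagonal $k=l$ is bounded in the same way. By \eqref{eq:small}, the double sum is $o(1)\sqrt{\mu_I\tilde\mu_I}$.

Lemma~\ref{lem:model} gives $\tilde\mu_I\lesssim\mu$, and $\mu_I\le\tilde\mu_I+Z$ by the definition of $Z$. Hence $Z\le o(1)(\mu+Z)$, and so $Z=o(1)\mu$.
\end{proof}

\end{document}
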